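\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\ph{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Lag{\mathcal{L}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Pessimistic bilevel programs without stability]{Optimality conditions for nonsmooth pessimistic bilevel programs without Lipschitzian stability of lower-level solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49K35, 49K40, 90C26, 90C30}
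\keywords{pessimistic bilevel programming, two-level value function, exact penalization, quadratic growth, optimality conditions}

\begin{abstract}
Dempe, Mordukhovich, and Zemkoho \cite{DMZ} obtained necessary optimality conditions for nonsmooth pessimistic bilevel programs. They assumed calmness of the value function constraint and a coderivative condition that makes the lower-level solution map Lipschitz-like. We replace both assumptions by an exact penalty condition at the {\em single} reference parameter, and we strengthen the conclusion. The new condition allows a discontinuous two-level value function and holds whenever the lower-level problem is linear in the follower's variable. For convex-concave data it is also necessary. We then treat nonconvex composite lower-level problems, where first-order multipliers need not exist. An error bound at the reference parameter yields M-type conditions. Under nondegeneracy, quadratic growth at that parameter already yields C-type conditions, and an example shows that it does not yield M-type ones.
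\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

In a {\em bilevel program} a leader picks $x$ from a closed set $X\subset\R^n$, and a follower responds by solving a problem with optimal value and solution set
\begin{equation}\label{lower}
\ph(x):=\inf_y\ell(x,y),\qquad S(x):=\arg\min_y\ell(x,y),
\end{equation}
where $\ell\colon\R^n\times\R^m\to(-\infty,\infty]$ incorporates the lower-level constraints. A leader with cost $F$ who guards against the worst response faces the {\em pessimistic} program
\begin{equation}\tag{$P_p$}
\min_{x\in X}\;\ph_p(x):=\max_y\big\{F(x,y)\,\big|\;y\in S(x)\big\}.
\end{equation}
We write $S_p(x)$ for the set of maximizers. Taking the minimum over $S(x)$ instead defines the function $\ph_\circ$ of the {\em optimistic} program.

Dempe, Mordukhovich, and Zemkoho derived multiplier rules for $(P_p)$ from subdifferential estimates of the {\em two-level value function} $\ph_p$, for smooth data in \cite{DMZ14} and for Lipschitzian data in \cite[Theorem~5.2]{DMZ}. The latter theorem has two demanding assumptions: calmness of the value function constraint jointly in $(x,y)$, and the coderivative condition \cite[(3.4)]{DMZ}. Together they make $S$ Lipschitz-like and $\ph_p$ locally Lipschitzian. This excludes even a follower who minimizes $xy$ over an interval.

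Recent work has changed this picture in part. Stein and Zemkoho \cite{SZ} point to the Lipschitz continuity of $\ph_p$ as a limitation of the existing conditions and bypass it by Wolfe duality. Their approach is for smooth data, with $F$ concave and the lower-level problem convex in $y$. Cao, Zeng, Zeng, and Zhang \cite{CZZZ} prove C-stationarity of the limit points of a smoothing scheme for convex-concave data, using inner semicontinuity of $S$ and an error bound that is uniform in $x$. Yang, Jiang, and Yue \cite{YJY} allow nonconvex smooth lower-level problems with a fixed feasible set. Their stationarity results assume either an error bound uniform in $x$ or the local Lipschitz continuity of $\ph_p$ itself.

We show that neither convexity nor uniformity in $x$ is needed for necessary optimality conditions at a local solution $\ox$ of $(P_p)$. Apart from the usual compactness and a qualification of the follower's constraints, it is enough to control the {\em one} lower-level problem at $x=\ox$. Our main result, Theorem~\ref{main}, has three parts.
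\begin{itemize}
\item[\bf(i)] For Lipschitzian data, a stronger form of the conditions of \cite[Theorem~5.2]{DMZ} holds if the problem defining $\ph_p(\ox)$ admits an exact penalty. This follows from the assumptions of \cite{DMZ} and cannot be weakened for convex-concave data.
\item[\bf(ii)] For composite lower-level problems, M-type conditions hold under an error bound for the Karush-Kuhn-Tucker (KKT) system at $\ox$.
\item[\bf(iii)] For nondegenerate piecewise linear-quadratic compositions, C-type conditions hold under quadratic growth at $\ox$. The minimizers may be nonisolated, strict complementarity may fail, and so may the error bound in (ii).
\end{itemize}

Several ideas in the proofs come from earlier work. Exact penalization of the value function constraint is due to Ye and Zhu \cite{YZ}, and exact penalization of an inner maximization appears in generalized semi-infinite programming \cite{RPD}. In that field, Fritz John conditions for unstable index sets were found in \cite{JRS,Stein}. Comparing a response with a second lower-level point is the idea behind the reformulations in \cite{LSS,Zeng}. Part (ii) is a pessimistic counterpart of the calmness approach in \cite{HS,YY}. Part (iii) uses Molodtsov's perturbation of the follower's cost by a small multiple of $F$ \cite{Mol}, the associated difference quotient of optimal values \cite{KKWN}, and scaled differences of two lower-level points as multipliers, as in \cite{CZZZ}. The new step there is a joint scaling of the perturbation, of a proximal term, and of the step in $x$, which makes growth at one parameter sufficient.

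Section~\ref{prelim} collects the tools. Section~\ref{sens} estimates directional derivatives of $\ph_p$, Section~\ref{opt} derives the optimality conditions, and Section~\ref{sharp} shows in what sense they are sharp. Section~\ref{concl} states what remains open.

\section{Preliminaries from Variational Analysis}\label{prelim}

We follow \cite{M06,RW}. The symbols $\partial$, $N_\Omega$, and $T_\Omega$ denote the limiting subdifferential, the limiting normal cone, and the contingent cone, and $\B$ is the closed unit ball. We freely use the following facts from \cite[Chapters~8--10]{RW}: the Lipschitzian sum and chain rules, the closed-graph property of normal cones and of subdifferentials of Lipschitzian functions, and the formula $\partial\dist(\cdot,\Omega)(w)=N_\Omega(w)\cap\B$ for $w\in\Omega$. A closed-graph mapping $K$ is {\em Lipschitz-like} around $(\ox,z)\in\gph K$ if, for some $L\ge0$ and some neighborhood $V$ of $z$,
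\[
K(x)\cap V\subset K(x')+L\|x-x'\|\B\quad\mbox{for all }x,x'\mbox{ near }\ox.
\]
It is {\em calm} if this holds with $x'=\ox$. By the Mordukhovich criterion \cite[Theorem~9.40]{RW}, the Lipschitz-like property means that $(\xi,0)\in N_{\gph K}(\ox,z)$ only for $\xi=0$.

Throughout, $\ox\in X$, the function $F$ is locally Lipschitzian, $\ell$ is lower semicontinuous (l.s.c.), and $S_p(x)\ne\emptyset$ for $x\in X$ near $\ox$. We also make the following standing assumption.
\begin{itemize}
\item[\bf(A)] There is a compact set $Y\subset S(\ox)$ such that each sequence $x_k\to\ox$ in $X$ has a subsequence along which some $y_k\in S_p(x_k)$ converge to a point of $Y$.
\end{itemize}
Put $Y_p:=Y\cap S_p(\ox)$, which is compact. Assumption (A) covers both settings of \cite{DMZ}. If $S_p$ is inner semicontinuous at $(\ox,\oy)$, take $Y=\{\oy\}$. If $S_p$ is inner semicompact at $\ox$, then $S_p(x)$ meets a fixed ball $\rho\B$ for all $x\in X$ near $\ox$. In that case $Y=S(\ox)\cap\rho\B$ works whenever $\ph$ is upper semicontinuous at $\ox$.

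For $d\in T_X(\ox)$ define the upper directional derivative relative to $X$ by
\[
\ph_p^+(\ox;d):=\limsup_{\substack{t\downarrow0,\;d'\to d\\ \ox+td'\in X}}\frac{\ph_p(\ox+td')-\ph_p(\ox)}{t}.
\]
If $\ph_p^+(\ox;d)>-\infty$, then (A) provides $\oy\in Y$ and sequences such that
\begin{equation}\label{seq}
\begin{gathered}
t_k\downarrow0,\quad d_k\to d,\quad x_k:=\ox+t_kd_k\in X,\quad S_p(x_k)\ni y_k\to\oy,\\
\big(F(x_k,y_k)-\ph_p(\ox)\big)/t_k\to\ph_p^+(\ox;d)\in(-\infty,\infty].
\end{gathered}
\end{equation}
We call such a point $\oy$ {\em active in the direction} $d$. It satisfies $F(\ox,\oy)\ge\ph_p(\ox)$, so $\oy\in Y_p$.

The first lemma is an estimate of Danskin type.

\begin{lem}[\bf subgradients at a partial minimizer]\label{danskin}
Let $h\colon\R^n\times\R^l\to\R$ be Lipschitzian around $(\ox,\bar w)$, with $h(\ox,w)\ge0=h(\ox,\bar w)$ for $w$ near $\bar w$. Let $t_k\downarrow0$, $d_k\to d$, $w_k\to\bar w$, and $x_k:=\ox+t_kd_k$. Then there is $x^*$ such that
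\[
(x^*,0)\in\partial h(\ox,\bar w)\quad\mbox{and}\quad\la x^*,d\ra\le\limsup_{k\to\infty}h(x_k,w_k)/t_k.
\]
\end{lem}
\begin{proof}
Choose closed balls $U$ around $\ox$ and $V$ around $\bar w$ such that $h$ is $L$-Lipschitzian on $U\times V$ and $h(\ox,\cdot)\ge0$ on $V$. For large $k$ the function
\[
\mu_k(x):=\min_{w\in V}\big\{h(x,w)+\|w-w_k\|^2\big\}
\]
is $L$-Lipschitzian on $U$, with $\mu_k(\ox)\ge0$ and $\mu_k(x_k)\le h(x_k,w_k)$. Since Clarke's generalized gradient is $\co\partial\mu_k$, Lebourg's mean value theorem \cite[Theorem~2.3.7]{Clarke} gives $x_k'\in[\ox,x_k]$ and $x_k^*\in\partial\mu_k(x_k')\subset L\B$ with $t_k\la x_k^*,d_k\ra\le h(x_k,w_k)$. Every minimizer $w$ in the definition of $\mu_k(x_k')$ satisfies
\[
\|w-w_k\|^2\le h(x_k',w_k)-h(x_k',w)\le h(x_k',w_k)+L\|x_k'-\ox\|\to0,
\]
so it is interior to $V$ for large $k$. By \cite[Theorem~10.13]{RW}, one of these minimizers $w_k'$ satisfies $(x_k^*,-2(w_k'-w_k))\in\partial h(x_k',w_k')$. Any cluster point of $\{x_k^*\}$ has the required properties.
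\end{proof}

The second lemma converts directional conditions into dual ones. It needs no regularity of $X$.

\begin{lem}[\bf from directions to normals]\label{dual}
Let $H\subset\R^n$ be such that for each $d\in T_X(\ox)$ there is $x^*\in H$ with $\la x^*,d\ra\le0$. Then $0\in\cl\big(\co H-N_X(\ox)\big)$. If $H$ is compact, then $\co H$ meets $N_X(\ox)$.
\end{lem}
\begin{proof}
Put $T:=T_X(\ox)$ and $\psi(d):=\sup_{x^*\in H}\la-x^*,d\ra$. The function $\psi$ is l.s.c.\ and convex, has a linear minorant, vanishes at $0$, and is nonnegative on $T$. Hence $\psi(d)+k\|d-e\|^2+\|e\|^2$ attains a nonpositive minimum over $\R^n\times T$ at some $(d_k,e_k)$. These pairs are bounded and $d_k-e_k\to0$. Each cluster point $(e,e)$ has $e\in T$ and $\psi(e)+\|e\|^2\le0$, so $e_k\to0$. For $a_k:=2k(d_k-e_k)$, Fermat's rule gives
\[
a_k\in-\partial\psi(d_k)\subset\cl\co H,\qquad a_k-2e_k\in N_T(e_k)\subset N_X(\ox),
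\]
where the last inclusion is \cite[Proposition~6.27]{RW}. This proves the first claim. If $H$ is compact, then $\co H-N_X(\ox)$ is closed, which proves the second.
\end{proof}

\section{Sensitivity Analysis of the Pessimistic Two-Level Value Function}\label{sens}

We begin with the {\em Lipschitzian model} of \cite{DMZ}, in which the follower minimizes $f(x,\cdot)$ over
\begin{equation}\label{K}
K(x):=\big\{y\,\big|\;(x,y)\in\Theta,\;\vartheta(x,y)\in\Lambda\big\}.
\end{equation}
Here $f$ and $\vartheta$ are locally Lipschitzian, and $\Theta\subset\R^n\times\R^m$ and $\Lambda\subset\R^p$ are closed. Infeasibility is measured by
\[
\pi(x,y):=\dist\big((x,y),\Theta\big)+\dist\big(\vartheta(x,y),\Lambda\big).
\]
Our qualification condition at $\oy\in S_p(\ox)$, with constants $r,R\ge0$, is the {\em exact penalty condition}
\begin{equation}\label{E}
F(\ox,y)-\ph_p(\ox)\le r\big(f(\ox,y)-\ph(\ox)\big)+R\,\pi(\ox,y)\quad\mbox{for all $y$ near }\oy.
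\end{equation}
A related condition, which does not involve $F$, is the error bound
\begin{equation}\label{EB1}
\dist\big(y,S(\ox)\big)\le\kappa\big([f(\ox,y)-\ph(\ox)]_++\pi(\ox,y)\big)\quad\mbox{for all $y$ near }\oy.
\end{equation}
Neither refers to $S(x)$ or $\ph(x)$ for $x\ne\ox$. Let $Z$ be the set of $z\in S(\ox)$ such that $K$ is Lipschitz-like around $(\ox,z)$. If $Z\ne\emptyset$, then $\ph$ is upper semicontinuous at $\ox$, so inner semicompactness of $S_p$ implies (A).

\begin{prop}[\bf validity of the exact penalty condition]\label{valid}
The following assertions hold.
\begin{itemize}
\item[\bf(i)] If \eqref{EB1} holds at each $\oy\in Y_p$, then for every sufficiently large $r$ there is $R$ such that \eqref{E} holds at all $\oy\in Y_p$.
\item[\bf(ii)] Each of the three sets of assumptions in \cite[Theorem~5.2]{DMZ} implies {\rm(A)}, the inclusion $Y_p\subset Z$, and \eqref{EB1} at each $\oy\in Y_p$.
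\item[\bf(iii)] Condition \eqref{EB1} holds if $\Theta=\R^n\times\R^m$, $\Lambda=\R^p_-$, and the functions $f(\ox,\cdot)$ and $\vartheta_i(\ox,\cdot)$ are maxima of finitely many affine functions.
\end{itemize}
\end{prop}
\begin{proof}
Write $\Delta:=f(\ox,y)-\ph(\ox)$ and $\pi:=\pi(\ox,y)$.

(i) By compactness, one constant $\kappa$ serves all of $Y_p$. Let $L$ be a Lipschitz constant of $F(\ox,\cdot)$ and $f(\ox,\cdot)$ near $Y_p$. Projecting $y$ onto $S(\ox)$ shows that both $F(\ox,y)-\ph_p(\ox)$ and $-\Delta$ are at most $L\kappa([\Delta]_++\pi)$. Considering the cases $\Delta\ge0$ and $\Delta<0$ separately, we get \eqref{E} for all $r\ge L\kappa$ and $R\ge L\kappa(1+r)$.

(ii) Consider the mappings
\[
\Phi^K(u):=\{w\in\Theta\,|\;\vartheta(w)+u\in\Lambda\},\qquad
\Phi^S(u):=\{w\in\gph K\,|\;(f-\ph)(w)+u\le0\}.
\]
Under the assumptions in question, $\ph$ is Lipschitzian around $\ox$. Moreover, $\Phi^K$ and $\Phi^S$ are calm at $(0,\ox,\oy)$, and $K$ and $S$ are Lipschitz-like around $(\ox,\oy)$; see the proofs of \cite[Theorems~3.2, 3.3, and~3.5]{DMZ}. Here $\oy$ is any point of $S_p(\ox)$ in the two inner semicompact cases, and the given point in the inner semicontinuous case. Thus (A) holds and $Y_p\subset Z$.

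Let $y$ be near $\oy$, and let $C$ denote constants independent of $y$. Projecting $(\ox,y)$ onto $\Theta$ and using the calmness of $\Phi^K$, we find $w_1\in\gph K$ with $\|w_1-(\ox,y)\|\le C\pi$. The calmness of $\Phi^S$ gives $w_2=(x_2,y_2)\in\gph S$ with
\[
\|w_2-w_1\|\le C(f-\ph)(w_1)\le C([\Delta]_++\pi).
\]
Finally, $\dist(y_2,S(\ox))\le C\|x_2-\ox\|$. These three estimates give \eqref{EB1}.

(iii) This is Hoffman's bound \cite{Hoffman} for the linear inequalities describing $S(\ox)$.
\end{proof}

For $z\in Z$ put
\[
\Xi(z):=\big\{\xi\,\big|\;(\xi,0)\in\partial f(\ox,z)+N_{\gph K}(\ox,z)\big\}.
\]
For $y\in S_p(\ox)$, let $H_{r,R}(y,z)$ be the set of $x^*\in\R^n$ for which there are $\xi\in\Xi(z)$ and $u\in N_\Lambda(\vartheta(\ox,y))\cap R\B$ with
\begin{equation}\label{first}
(x^*+r\xi,0)\in\partial(-F)(\ox,y)+r\partial f(\ox,y)+\partial\la u,\vartheta\ra(\ox,y)+\big(N_\Theta(\ox,y)\cap R\B\big).
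\end{equation}

\begin{thm}[\bf directional estimate under exact penalization]\label{sens1}
In the Lipschitzian model, let $\oy$ be active in the direction $d$, and let \eqref{E} hold at $\oy$. Then for {\em every} $z\in Z$ there is $x^*\in H_{r,R}(\oy,z)$ such that
\begin{equation}\label{est}
\ph_p^+(\ox;d)\le-\la x^*,d\ra.
\end{equation}
\end{thm}
\begin{proof}
Take the sequences in \eqref{seq}. The localized value function
\[
\ph_z(x):=\min\big\{f(x,y)+\|y-z\|^2\,\big|\;y\in K(x),\;\|y-z\|\le1\big\}
\]
satisfies $\ph_z\ge\ph$ and $\ph_z(\ox)=\ph(\ox)$, and $z$ is the only minimizer at $\ox$. Since $\dist(z,K(x))\to0$ as $x\to\ox$, the minimizers at $x$ converge to $z$. By \cite[Theorem~5.2(i)]{MN} and \cite[Theorem~7(i)]{MNY}, the function $\ph_z$ is Lipschitzian around $\ox$ and $\partial\ph_z(\ox)\subset\Xi(z)$. Choose $\xi\in\partial\ph_z(\ox)$ maximizing $\la\cdot,d\ra$. The maximum is Clarke's directional derivative of $\ph_z$, so
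\[
f(x_k,y_k)=\ph(x_k)\le\ph_z(x_k)\le\ph(\ox)+\la\xi,x_k-\ox\ra+o(t_k).
\]
Define
\[
h(x,y):=\ph_p(\ox)-F(x,y)+r\big(f(x,y)-\ph(\ox)-\la\xi,x-\ox\ra\big)+R\,\pi(x,y).
\]
By \eqref{E}, $h(\ox,y)\ge0=h(\ox,\oy)$ for $y$ near $\oy$. Since $\pi(x_k,y_k)=0$, we also have $\limsup h(x_k,y_k)/t_k\le-\ph_p^+(\ox;d)$. Lemma~\ref{danskin} gives $x^*$ satisfying \eqref{est} and $(x^*,0)\in\partial h(\ox,\oy)$. The sum and chain rules turn this inclusion into \eqref{first}.
\end{proof}

First-order conditions are out of reach for many simple problems: for $F=y$, $f=(y-x)^2$, and $K(x)=\R$, inclusion \eqref{first} has no solution. We therefore turn to the {\em composite model}
\begin{equation}\label{comp}
\ell(x,y)=f(x,y)+\theta\big(g(x,y)\big),
\end{equation}
where $f$ and $g\colon\R^n\times\R^m\to\R^p$ are $C^2$, and $\theta$ is proper, l.s.c., and convex. It includes nonconvex nonlinear programs, where $\theta$ is the indicator of $\R^p_-$, as well as maximum and $\ell_1$ terms. The function $F$ is still only Lipschitzian. Put
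\begin{gather*}
\Lag(x,y,\lambda):=f(x,y)+\la\lambda,g(x,y)\ra,\qquad\Gamma:=\gph\partial\theta,\\
\varrho(x,y,\lambda):=\|\nabla_y\Lag(x,y,\lambda)\|+\dist\big((g(x,y),\lambda),\Gamma\big),
\end{gather*}
and let $M(y):=\{\lambda\,|\;\varrho(\ox,y,\lambda)=0\}$ be the set of Lagrange multipliers at $(\ox,y)$. With $\nabla$ and $\nabla^2$ taken in $(x,y)$, the counterpart of \eqref{first} is
\begin{equation}\label{second}
(x^*,0)\in\partial(-F)(\ox,y)+\nabla^2\Lag(\ox,y,\lambda)(0,\beta)+\nabla g(\ox,y)^\top\gamma,\qquad\lambda\in M(y).
\end{equation}
Writing $b:=\nabla_yg(\ox,y)\beta$ and $\omega:=(g(\ox,y),\lambda)$, we combine it with one of the conditions
\begin{align}
(\gamma,-b)&\in N_\Gamma(\omega),\label{M}\\
(b,\gamma)&\in T_\Gamma(\omega)-T_\Gamma(\omega).\label{C}
\end{align}
Let $H^M(y)$ be the set of $x^*$ satisfying \eqref{second} and \eqref{M} for some $(\lambda,\beta,\gamma)$. Define $H^C(y)$ in the same way from \eqref{C}.

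For nonlinear programs these are the usual M- and C-type sign rules. Both require $\gamma_i=0$ if $g_i<0$, and $b_i=0$ if $\lambda_i>0$. If $g_i=\lambda_i=0$, then \eqref{C} requires $\gamma_ib_i\ge0$, while \eqref{M} requires that $\gamma_ib_i=0$ or that both factors be positive.

The next theorem uses the basic qualification condition
\begin{equation}\label{BCQ}
N_{\dom\theta}\big(g(\ox,\oy)\big)\cap\ker\nabla_yg(\ox,\oy)^\top=\{0\}
\end{equation}
and the following error bound at the parameter $\ox$:
\begin{equation}\label{EB2}
\dist\big(y,S(\ox)\big)\le\kappa\,\varrho(\ox,y,\lambda)\quad\mbox{for all $(y,\lambda)$ near }\{\oy\}\times M(\oy).
\end{equation}

\begin{thm}[\bf directional estimate under a KKT error bound]\label{sens2}
In the composite model, let $\oy$ be active in the direction $d$, and let \eqref{BCQ} and \eqref{EB2} hold. Then \eqref{est} holds for some $x^*\in H^M(\oy)$. The multipliers can be chosen with $\|\beta\|,\|\gamma\|\le L\kappa$, where $L$ is a Lipschitz constant of $F(\ox,\cdot)$ near $\oy$.
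\end{thm}
\begin{proof}
Take the sequences in \eqref{seq}. Normals to the convex set $\dom\theta$ pass to the limit, so \eqref{BCQ} holds at $(x_k,y_k)$ for large $k$. Then \cite[Theorem~10.6]{RW} gives $\lambda_k$ with $\varrho(x_k,y_k,\lambda_k)=0$. These multipliers are bounded. Otherwise, dividing the subgradient inequality for $\theta$ and the equation $\nabla_y\Lag=0$ by $\|\lambda_k\|$ would produce, in the limit, a unit vector violating \eqref{BCQ}. We may thus assume that $\lambda_k\to\bar\lambda\in M(\oy)$.

Put $h(x,y,\lambda):=\ph_p(\ox)-F(x,y)+L\kappa\,\varrho(x,y,\lambda)$. By \eqref{EB2}, $h(\ox,\cdot,\cdot)$ is nonnegative near its zero $(\oy,\bar\lambda)$. Also $h(x_k,y_k,\lambda_k)/t_k\to-\ph_p^+(\ox;d)$. Lemma~\ref{danskin} with $w=(y,\lambda)$ gives $x^*$ satisfying \eqref{est} and $(x^*,0,0)\in\partial h(\ox,\oy,\bar\lambda)$. By the sum and chain rules, there are $\beta\in L\kappa\B$ and $(\gamma,\gamma')\in N_\Gamma(g(\ox,\oy),\bar\lambda)\cap L\kappa\B$ for which the $(x,y)$-component of this inclusion is \eqref{second}. The $\lambda$-component reads $0=\nabla_yg(\ox,\oy)\beta+\gamma'$, which gives \eqref{M}.
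\end{proof}

Condition \eqref{EB2} restricts all nearby approximate KKT points, including those that are not minimizers. We now drop it and assume only {\em quadratic growth}: for some $c>0$,
\begin{equation}\label{QG}
\ell(\ox,y)\ge\ph(\ox)+c\,\dist\big(y,S(\ox)\big)^2\quad\mbox{for all $y$ near }\oy.
\end{equation}
Neither of the penalties above need be exact under \eqref{QG}, so a different argument is required.

\begin{thm}[\bf directional estimate under quadratic growth]\label{sens3}
In the composite model, let $\oy$ be active in the direction $d$. Suppose that $\theta$ is piecewise linear-quadratic, that $\nabla_yg(\ox,\oy)$ is surjective, and that \eqref{QG} holds. Then \eqref{est} holds for some $x^*\in H^C(\oy)$.
\end{thm}

The proof is local. For nonlinear programs one may therefore discard the inactive constraints, and surjectivity becomes the linear independence constraint qualification.

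\begin{proof}
{\em Step 1: reduction to $g(x,y)=y$.} By surjectivity, $M(\oy)$ is a singleton $\{\lambda\}$. Choose a matrix $A$ such that $(x,y)\mapsto(x,g(x,y),Ay)$ is a $C^2$ diffeomorphism near $(\ox,\oy)$. Let $\Omega$ be its inverse, and let $J$ be the Jacobian of $\Omega$ at the image of $(\ox,\oy)$. In the new variables $(x,w^1,w^2)$ the data are $F\circ\Omega$, $f\circ\Omega$, and the piecewise linear-quadratic function $w\mapsto\theta(w^1)$. The multiplier is $(\lambda,0)$, and \eqref{QG} persists with another constant.

The first component of $\Omega$ is $x$, and $\nabla_y\Lag(\ox,\oy,\lambda)=0$. Hence the new Lagrangian has Hessian $J^\top\nabla^2\Lag\,J$. Moreover,
\[
\partial(-F\circ\Omega)=J^\top\partial(-F),\qquad J^\top(x^*,0)=(x^*,0),\qquad J^\top\nabla g^\top\gamma=(0,\gamma,0),
\]
and $J(0,\beta^1,\beta^2)=(0,\beta)$ with $\nabla_yg\,\beta=\beta^1$. Thus \eqref{second} and \eqref{C} in the new variables give the same relations in the old ones, after multiplying the former by $(J^\top)^{-1}$. We may therefore assume that $g(x,y)=y$, and also that $\ox=0$ and $\ph(0)=\ph_p(0)=0$.

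\smallskip
{\em Step 2: a homotopy of lower-level problems.} Take the sequences in \eqref{seq} and write $t=t_k$. Put $h:=\ell(0,\cdot)$ and $e(y):=\dist(y,S(0))$, and let $\hat y$ denote a projection of $y$ onto $S(0)$. Note that $h(\hat y)=0$ and $F(0,\hat y)\le0$. Choose a small closed ball $V$ around $\oy$ on which $h\ge ce^2$, and fix $\delta\in(0,1)$ with $\delta^4\le c/2$. Below, $k$ is large depending on $\delta$, and $C$ denotes constants that are {\em independent of $k$, $\delta$, and $s$}. The function
\[
a_k(y):=f(x_k,y)-f(0,y)-f(x_k,y_k)+f(0,y_k)
\]
vanishes at $y_k$ and is $Ct$-Lipschitzian on $V$. By \eqref{seq}, $F(sx_k,y_k)\ge-Ct$ for $s\in[0,1]$.

The point $y_k$ minimizes $h+a_k$ over $V$. This has two consequences. First, $ce(y_k)^2\le h(y_k)\le a_k(\hat y_k)\le Cte(y_k)$. Second, $h+a_k\ge h(y_k)\ge0$ on $V$. Together with $h\ge0$, these give
\begin{equation}\label{homot}
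h(y_k)\le Ct^2,\qquad h+sa_k\ge0\;\mbox{ on $V$ for all }s\in[0,1].
\end{equation}
Set $\sigma:=\delta t$. For $\tau\in\{0,\sigma\}$ and $s\in[0,1]$ define
\begin{equation}\label{W}
W_\tau(s):=\min_{y\in V}\big\{h(y)+sa_k(y)-\tau F(sx_k,y)+\delta^4\|y-y_k\|^2\big\}.
\end{equation}

\smallskip
{\em Step 3: location of the minimizers.} Let $y$ be any minimizer in \eqref{W}, and put $\rho:=\|y-y_k\|$ and $e:=e(y)$. Comparing $y$ with $y_k$ and using \eqref{homot}, we obtain
\[
\delta^4\rho^2\le Ct^2+\tau F(sx_k,y).
\]
Hence $\rho\to0$ as $k\to\infty$, uniformly in $s$, so $y$ and $\hat y$ are interior to $V$. Since $F(sx_k,y)\le F(0,\hat y)+C(t+e)\le C(t+e)$, it follows that
\begin{equation}\label{rho}
(\delta^2\rho)^2\le Ct(t+e).
\end{equation}
Comparing $y$ with $\hat y$ gives $ce^2\le h(y)\le C(st+\tau)e+\delta^4(e^2+2e\rho)$. As $\delta^4\le c/2$, we get
\begin{equation}\label{e}
e\le C(st+\delta t+\delta^4\rho).
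\end{equation}
Substituting \eqref{e} into \eqref{rho} yields $(\delta^2\rho)^2\le Ct(t+\delta^2\rho)$, and so $\delta^2\rho\le Ct$. Using \eqref{e} once more, we arrive at
\begin{equation}\label{loc}
\|y-y_k\|\le Ct/\delta^2\;\mbox{ for all }s,\qquad e(y)\le C\delta t\;\mbox{ if }s=0.
\end{equation}

\smallskip
{\em Step 4: a mean value argument.} The functions $W_0$ and $W_\sigma$ are Lipschitzian on $[0,1]$. Put $\Psi:=(W_0-W_\sigma)/\sigma$. If $y$ attains $W_\sigma(0)$, then testing $W_0(0)$ with $y$ and using \eqref{loc} gives
\[
\Psi(0)\le F(0,y)\le Ce(y)\le C\delta t.
\]
At the other end, $W_0(1)=h(y_k)$ and $W_\sigma(1)\le h(y_k)-\sigma F(x_k,y_k)$, so $\Psi(1)\ge F(x_k,y_k)$. Hence there is $s_k\in(0,1)$ at which both $W_0$ and $W_\sigma$ are differentiable and
\begin{equation}\label{mv}
\Psi'(s_k)\ge F(x_k,y_k)-C\delta t.
\end{equation}
Let $z_k$ attain $W_0(s_k)$, and let $w_k$ attain $W_\sigma(s_k)$. As a function of $(s,y)$, the expression in braces in \eqref{W} majorizes $W_\tau(s)$ and touches it at the respective minimizer. So $(W_\tau'(s_k),0)$ is a subgradient of that expression there. The sum and chain rules give $\lambda_k^0\in\partial\theta(z_k)$, $\lambda_k^1\in\partial\theta(w_k)$, and $(u_k,v_k)\in\partial(-F)(s_kx_k,w_k)$ such that
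\begin{gather}
W_0'(s_k)=a_k(z_k),\qquad W_\sigma'(s_k)=a_k(w_k)+\sigma\la u_k,x_k\ra,\label{der}\\
0=\nabla_yf(0,z_k)+s_k\nabla a_k(z_k)+\lambda_k^0+2\delta^4(z_k-y_k),\label{st0}\\
0=\nabla_yf(0,w_k)+s_k\nabla a_k(w_k)+\lambda_k^1+2\delta^4(w_k-y_k)+\sigma v_k.\label{st1}
\end{gather}

\smallskip
{\em Step 5: the limit as $k\to\infty$.} By \eqref{loc}, \eqref{st0}, and \eqref{st1}, both $(z_k,\lambda_k^0)$ and $(w_k,\lambda_k^1)$ converge to $(\oy,\lambda)$. The set $\Gamma$ is a finite union of polyhedra \cite[Proposition~12.30]{RW}. Thus $T:=T_\Gamma(\oy,\lambda)$ is a finite union of polyhedral cones, and $\Gamma$ coincides with $(\oy,\lambda)+T$ near $(\oy,\lambda)$. The set $T-T$ is again a finite union of polyhedral cones, and
\[
(\beta_k,\gamma_k):=\sigma^{-1}\big(w_k-z_k,\;\lambda_k^1-\lambda_k^0\big)\in T-T,\qquad\|\beta_k\|\le C/\delta^3.
\]
Write $\nabla^2f(0,\oy)(0,\beta)=(B\beta,Q\beta)\in\R^n\times\R^m$. Since $f$ is $C^2$, we have $\nabla^2a_k\to0$ and $\nabla a_k/t\to B^\top d$ uniformly on the segments $[z_k,w_k]$. Subtracting \eqref{st0} from \eqref{st1} and using \eqref{der}, we get
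\[
v_k+Q\beta_k+\gamma_k+2\delta^4\beta_k\to0,\qquad\Psi'(s_k)/t+\la u_k+B\beta_k,d\ra\to0.
\]
In particular, $\{\gamma_k\}$ is bounded. Pass to a convergent subsequence and use \eqref{mv}. This gives $(u_\delta,v_\delta)\in\partial(-F)(0,\oy)$ and $(\beta_\delta,\gamma_\delta)\in T-T$ with
\begin{equation}\label{approx}
\|v_\delta+Q\beta_\delta+\gamma_\delta\|\le C\delta,\qquad\ph_p^+(0;d)\le-\la u_\delta+B\beta_\delta,d\ra+C\delta.
\end{equation}
It also shows that $\ph_p^+(0;d)$ is finite.

\smallskip
{\em Step 6: the limit as $\delta\downarrow0$.} The pairs $(\beta_\delta,\gamma_\delta)$ may be unbounded. However, the set
\[
E:=\big\{\big(Q\beta+\gamma,\;\la B\beta,d\ra+\nu\big)\,\big|\;(\beta,\gamma)\in T-T,\;\nu\ge0\big\}
\]
is a finite union of polyhedral cones and hence is closed. Along some sequence $\delta\downarrow0$ we have $(u_\delta,v_\delta)\to(u,v)\in\partial(-F)(0,\oy)$. By \eqref{approx}, the point $\big(-v,\,-\ph_p^+(0;d)-\la u,d\ra\big)$ is a limit of points of $E$, so it lies in $E$. Thus there is $(\beta,\gamma)\in T-T$ with
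\[
v+Q\beta+\gamma=0\quad\mbox{and}\quad\ph_p^+(0;d)\le-\la u+B\beta,d\ra.
\]
The vector $x^*:=u+B\beta$ belongs to $H^C(\oy)$ and satisfies \eqref{est}.
\end{proof}

\section{Necessary Optimality Conditions for Pessimistic Bilevel Programs}\label{opt}

We now combine the three estimates of Section~\ref{sens}. The conditions involve points $y_j$, vectors $x_j^*$, and weights $\eta_j$, $j=1,\ldots,n+1$, such that
\begin{equation}\label{rule}
y_j\in Y_p,\qquad\eta_j\ge0,\qquad\sum_{j=1}^{n+1}\eta_j=1,\qquad\sum_{j=1}^{n+1}\eta_jx_j^*\in N_X(\ox).
\end{equation}

\begin{thm}[\bf necessary optimality conditions without Lipschitzian stability]\label{main}
Let $\ox$ be a local optimal solution to $(P_p)$, and let {\rm(A)} hold.
\begin{itemize}
\item[\bf(i)] In the Lipschitzian model, suppose that $Z\ne\emptyset$ and that \eqref{E} holds at all $\oy\in Y_p$ with constants $r,R$. Then for {\em every} continuous mapping $\zeta\colon Y_p\to Z$, in particular for every constant one, \eqref{rule} holds with some $x_j^*\in H_{r,R}(y_j,\zeta(y_j))$.
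\item[\bf(ii)] In the composite model, suppose that \eqref{BCQ} and \eqref{EB2} hold at all $\oy\in Y_p$. Then \eqref{rule} holds with some $x_j^*\in H^M(y_j)$.
\item[\bf(iii)] In the composite model, suppose that $\theta$ is piecewise linear-quadratic and that, at all $\oy\in Y_p$, the matrix $\nabla_yg(\ox,\oy)$ is surjective and \eqref{QG} holds. Then for every $d\in T_X(\ox)$ there are $y\in Y_p$ and $x^*\in H^C(y)$ with $\la x^*,d\ra\le0$. Consequently,
\begin{equation}\label{closure}
0\in\cl\Big(\co\bigcup_{y\in Y_p}H^C(y)-N_X(\ox)\Big).
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
Local optimality gives $\ph_p^+(\ox;d)\ge0$ for all $d\in T_X(\ox)$. Hence each such direction has an active point in $Y_p$, and \eqref{est} implies $\la x^*,d\ra\le0$. Assertion (iii) now follows from Theorem~\ref{sens3} and Lemma~\ref{dual}.

For (i), put $H:=\bigcup_{y\in Y_p}H_{r,R}(y,\zeta(y))$. By Theorem~\ref{sens1}, this set satisfies the assumption of Lemma~\ref{dual}. The sets $\Xi(z)$ are uniformly bounded for $z$ in the compact set $\zeta(Y_p)$. Indeed, normalizing an unbounded sequence would give $z\in Z$ and $(\xi,0)\in N_{\gph K}(\ox,z)$ with $\|\xi\|=1$, contrary to the Mordukhovich criterion. All the other terms in \eqref{first} are bounded too, and the inclusions defining $H$ pass to the limit. So $H$ is compact, and \eqref{rule} follows from Lemma~\ref{dual} and Carath\'eodory's theorem.

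For (ii), the set $\{(y,\lambda)\,|\;y\in Y_p,\;\lambda\in M(y)\}$ is closed. It is bounded by the normalization argument in the proof of Theorem~\ref{sens2}. A finite covering of it gives one constant $\kappa$ in \eqref{EB2}, and one constant $L$, for all $\oy\in Y_p$. The vectors of $\bigcup_{y\in Y_p}H^M(y)$ generated by multipliers with $\|\beta\|,\|\gamma\|\le L\kappa$ then form a compact set. By Theorem~\ref{sens2}, Lemma~\ref{dual} applies to this set, and we conclude as before.
\end{proof}

\begin{rem}[\bf comparison with earlier conditions]\label{compare}
{\bf(i)} Theorem~\ref{main}(i) contains \cite[Theorem~5.2]{DMZ}. By Proposition~\ref{valid}, it applies under the assumptions made there. Let $\xi_j$ correspond to $x_j^*$ in \eqref{first}, put $\bar\xi:=\sum_j\eta_j\xi_j$, and replace $x_j^*$ by $x_j^*+r(\xi_j-\bar\xi)$. This leaves the sum in \eqref{rule} unchanged and makes $\bar\xi$ common to all the inclusions \eqref{first}. Expanding $N_X$ and $N_{\gph K}$ by \cite[Theorem~4.1]{HJO}, under the calmness of the constraints assumed in \cite{DMZ}, gives the system in part (i) of that theorem. Its part (iii) corresponds to $Y=\{\oy\}$ and $\zeta(\oy)=\oy$. In the fully convex case $\Xi(z)=\partial\ph(\ox)$ is convex and independent of $z$, and one splits the subdifferentials of $-F$, $f$, and $\vartheta_i$ into partial ones.

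{\bf(ii)} The conclusion is also stronger. In \cite[Theorem~5.2(i)]{DMZ} one only knows that some $n+1$ penalty parameters and some $n+1$ additional lower-level solutions exist. Here there is one parameter $r$, any value admitted by \eqref{E} will do, and the additional solutions can all be replaced by one {\em arbitrary} $z\in Z$. The mapping $K$ has to be Lipschitz-like at that point only.

{\bf(iii)} Let the follower minimize $\la c(x),y\ra$ subject to $A(x)y\le b(x)$, with locally Lipschitzian coefficients and with $K(\ox)$ bounded and satisfying the Slater condition. Then $Z=S(\ox)$ and (A) holds. By Proposition~\ref{valid}, Theorem~\ref{main}(i) applies for every locally Lipschitzian $F$ and every closed $X$. By contrast, partial calmness of the optimistic program can fail for lower-level problems that are linear in $y$ \cite{MMZ}.

{\bf(iv)} The M- and C-type conditions of \cite{DMZ14} come from the KKT reformulation of a convex lower-level problem, under assumptions that make $\ph_p$ Lipschitzian. Parts (ii) and (iii) of Theorem~\ref{main} require neither property. Given \eqref{BCQ}, condition \eqref{EB2} holds for a nonlinear program that satisfies the second-order sufficient condition at each multiplier \cite{HG}. By \cite{Rob}, it also holds if $f(\ox,\cdot)$ is convex quadratic, $g(\ox,\cdot)$ is affine, and $\theta$ is piecewise linear-quadratic.
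\end{rem}

\section{Sharpness of the Assumptions and Conclusions}\label{sharp}

We first show that \eqref{E} and \eqref{EB1} are forced by the multiplier rule itself. Let $\Theta=\R^n\times\R^m$ and $\Lambda=\R^p_-$. Both Theorem~\ref{main}(i) and \cite[Theorem~5.2(i)]{DMZ} assert, among other things, that
\begin{equation}\label{one}
(a,0)\in\partial(-F)(\ox,y)+r\partial f(\ox,y)+\partial\la u,\vartheta\ra(\ox,y)
\end{equation}
for some $a\in\R^n$, $y\in S_p(\ox)$, $r\ge0$, and $u\ge0$ with $\la u,\vartheta(\ox,y)\ra=0$.

\begin{prop}[\bf necessity of the qualification conditions]\label{nec}
Let $\Theta$ and $\Lambda$ be as above.
\begin{itemize}
\item[\bf(i)] Suppose that $-F$, $f$, and all $\vartheta_i$ are convex in $y$. Then \eqref{one} implies \eqref{E} at every point of $S_p(\ox)$, with $R=\|u\|$. Thus, at a local solution with {\rm(A)} and $Z\ne\emptyset$, the multiplier rule of Theorem~{\rm\ref{main}(i)} holds for some $r,R$ if and only if \eqref{E} holds on $Y_p$ for some $r,R$.
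\item[\bf(ii)] Suppose that $f$ and $\vartheta$ are $C^1$. Assume that there is $\kappa$ such that \eqref{one} has a solution with $r,\|u\|\le\kappa$ for every $1$-Lipschitzian function $F$ with $S_p(\ox)\ne\emptyset$. Then \eqref{EB1} holds with constant $2\kappa$ at every $\oy\in S(\ox)$.
\end{itemize}
\end{prop}
\begin{proof}
(i) For a continuous function that is convex in $y$, the $y$-component of a limiting subgradient is a partial subgradient in the sense of convex analysis. This is clear for regular subgradients and passes to the limit. Hence $y$ minimizes $(-F+rf+\la u,\vartheta\ra)(\ox,\cdot)$, with minimum value $-\ph_p(\ox)+r\ph(\ox)$. Since $\la u,\vartheta\ra\le\|u\|\pi$, the inequality in \eqref{E} holds on all of $\R^m$.

(ii) Let $y'\notin S(\ox)$ be near $\oy$, and take $F(x,y):=-\|y-y'\|$. The point $y$ in \eqref{one} is then a projection of $y'$ onto $S(\ox)$. Take the inner product of the $y$-component of \eqref{one} with $y'-y$. By continuity of the derivatives, if $y'$ is close enough to $\oy$, then
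\begin{align*}
\|y'-y\|&=\big\la r\nabla_yf(\ox,y)+\nabla_y\vartheta(\ox,y)^\top u,\;y'-y\big\ra\\
&\le r\big(f(\ox,y')-\ph(\ox)\big)+\la u,\vartheta(\ox,y')\ra+\tfrac12\|y'-y\|.
\end{align*}
This gives \eqref{EB1} with constant $2\kappa$.
\end{proof}

\begin{exa}[\bf the improvement is strict]
Let $X=\R^2$, $K(x)=[0,1]$, $f=x_2y$, and $F=(1+y)|x_1|+|x_2|$. Then $\ph_p(x)=|x_1|+|x_2|$ if $x_2>0$, and $\ph_p(x)=2|x_1|+|x_2|$ otherwise. The origin is the unique solution, and $\ph_p$ has discontinuities in each of its neighborhoods. No result that ensures the Lipschitz continuity of $\ph_p$ applies, whereas Theorem~\ref{main}(i) does.

To compare the conclusions, let $X=\R$, $K(x)=[-1,1]$, and $F=f=xy$. Then $\ph_p(x)=-|x|$. The strict {\em maximizer} $\ox=0$ satisfies the system of \cite[Theorem~5.2(i)]{DMZ}, with all lower-level points and multipliers equal to zero. On the other hand, \eqref{E} holds with $r=1$ and $R=0$, and $H_{1,0}(y,1)=\{-1\}$ for all $y\in[-1,1]$. So Theorem~\ref{main}(i) with $\zeta\equiv1$ rejects this point.
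\end{exa}

\begin{exa}[\bf there is no optimistic analogue]
Let $X=\R$, $K(x)=[0,1]$, $f=xy$, and $F=\max\{-x,-y\}+y^2$. Condition \eqref{EB1} holds at $\ox=0$. We have $\ph_\circ(x)=0$ for $x\ge0$ and $\ph_\circ(x)=1-x$ for $x<0$. Thus $0$ is an optimistic solution, and its only optimistic response is $y=0$. The conditions of \cite[Theorem~4.1(i)]{DMZ} would require
\[
(r\xi,0)=(-\alpha,\;\alpha-1-\nu)\quad\mbox{with }r,\nu\ge0\mbox{ and }\xi,\alpha\in[0,1].
\]
The second component forces $\alpha=1$, and then the first is impossible.
\end{exa}

\begin{exa}[\bf quadratic growth does not give M-type conditions]\label{CnotM}
Let $X=\R_+$, $y\in\R^3$, and $F=y_2-y_1^2-x/2$. Let the follower minimize
\[
f(x,y)=\tfrac12\big(y_1+y_2-y_3^2+2x\big)^2+\tfrac12(y_2-x)^2+3y_1y_2
\]
subject to $g(y):=(-y_1,-y_2)\le0$. Then $S(0)=\{(s^2,0,s)\,|\;s\in\R\}$, and $S(x)=\{(0,x,\pm\sqrt{3x})\}$ for $x>0$. Hence $\ph_p(x)=x/2$ on $X$, the point $\ox=0$ is optimal, $S_p(0)=\{0\}$, and (A) holds with $Y=\{0\}$. Quadratic growth holds because, for feasible $y$,
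\[
6f(0,y)\ge(y_1-y_3^2)^2+y_2^2\ge\dist\big(y,S(0)\big)^2.
\]
So Theorem~\ref{main}(iii) applies. At the origin both constraints are active, $\lambda=0$, and $b=-(\beta_1,\beta_2)$. Inclusion \eqref{second} reads
\[
x^*=\tfrac12+2\beta_1+\beta_2,\qquad\gamma_1=\beta_1+4\beta_2,\qquad\gamma_2=4\beta_1+2\beta_2-1.
\]
The choice $\beta=(-1,1,0)$, $\gamma=(3,-3)$ satisfies \eqref{C} and gives $x^*=-1/2\in N_X(0)$. For this $x^*$, estimate \eqref{est} is an equality.

Now suppose that \eqref{M} holds and $x^*\le0$. Then $\gamma_2=2x^*-2<0$, which forces $\beta_2=0$. It follows that $\gamma_1=\beta_1<0$, which forces $\beta_1=0$, a contradiction. Thus $H^M(0)\subset(0,\infty)$. This set is a finite union of closed intervals, so it is bounded away from $N_X(0)=\R_-$. Therefore both conclusions of Theorem~\ref{main}(iii) fail if $H^C$ is replaced by $H^M$.
\end{exa}

\begin{rem}[\bf the remaining assumptions]
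The exponent $2$ in \eqref{QG} cannot be increased. For the unconstrained problem with $f=|y|^q$, $q>2$, and $F=y$, every $x$ is optimal, while $H^C(0)=\emptyset$. Surjectivity in Theorem~\ref{sens3} cannot be relaxed to \eqref{BCQ} either. Let the follower minimize $y_2$ subject to $y_1^2\le y_2$ and $x\le y_2$, with $X=\R$ and $F=y_1$. Then \eqref{BCQ} and \eqref{QG} hold at the origin, but $\ph_p(x)=\sqrt{[x]_+}$, so $\ph_p^+(0;1)=\infty$.
\end{rem}

\section{Concluding Remarks}\label{concl}

A necessary condition for $(P_p)$ needs only an upper bound on $\ph_p$ that is tight at $\ox$. Such a bound depends on how far the follower's responses can move away from $S(\ox)$, and the unperturbed lower-level problem already controls this. For this reason the stability assumptions of \cite{DMZ} can be dropped in the pessimistic model, although the same replacement fails in the optimistic one.

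Two questions remain open. We do not know whether the closure in \eqref{closure} can always be omitted; the directional condition in Theorem~\ref{main}(iii) involves no closure. Also, polyhedrality of $\gph\partial\theta$ is used only in Steps~5 and~6 of the proof of Theorem~\ref{sens3}. A substitute for those steps would extend the result to conic lower-level problems.

\end{document}
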